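# The Minimax Transfer Bias of Domain-Adapted Diffusion Models: Cancelling Sources Are Worth d/2 Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional randomization test needs an accurate estimate of the law of $X$ given $Z$. Yang et al. (2026) obtain one by training a diffusion model on a weighted pool of source domains. Their risk bound charges for the discrepancy of the averaged source score, and also for the discrepancies of the individual sources. The second charge always dominates, so sources whose errors cancel earn no credit. We determine how much of this charge can be removed.

Weighted pooling can be forced to pay all of it. A debiased score average caps it at the reciprocal of the per-source sample size, for every smoothness $\beta$ and dimension $d$. With polynomially many sources of bounded size, the optimal risk becomes the target-only rate for smoothness $\beta+d/2$, which is faster than $n_0^{-1/2}$ in every dimension. One lower bound matches both improvements up to a subpolynomial factor. As a consequence, the test can be valid when no individual source is close to the target.

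## 1 Introduction

Testing whether $X$ and $Y$ are independent given $Z$ is a basic step in variable selection and causal discovery. The conditional randomization test (CRT) of Candès et al. (2018) does this by redrawing $X$ from its conditional law. When that law is estimated, the level of the test depends on the estimation error.

Yang et al. (2026) reduce this error with data from $K$ source domains. Their method, DA-Diff, fits a conditional diffusion model by weighted empirical risk minimization (ERM). Let $d=d_x+d_z$ and $\Gamma=\beta/(2\beta+d)$. For $\beta$-smooth densities, they bound the target score risk by a constant times

$$
\widetilde O\big(N_{\rm eff}^{-2\Gamma}\big)+(1-\pi_0)^2\big[\bar w^\top G\bar w+\operatorname{diag}(G)^\top\bar w\big].\tag{1}
$$

Here $\pi_0$ is the target weight, $\bar w$ holds the normalized source weights, and $G$ is the Gram matrix of the source–target score differences.

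Jensen's inequality gives $\bar w^\top G\bar w\le\operatorname{diag}(G)^\top\bar w$. The off-diagonal entries of $G$, which DA-Diff estimates, therefore affect (1) by at most a factor of two. Yet the two terms can be far apart. If the source scores are independent centered perturbations of the target score and $\bar w$ is uniform, the first term is $K$ times smaller in expectation. We ask whether the diagonal term is necessary.

Suppose there are $n_0$ target observations and $m$ observations per source, and that $\operatorname{diag}(G)^\top\bar w\le\delta_{\rm ind}$. We show that the correct replacement for the diagonal term is

$$
\Psi=\min\left\{\delta_{\rm ind},\ \ \frac1m,\ \ \sqrt{\frac{\delta_{\rm ind}}{n_0}},\ \ \frac1m\Big(\frac m{n_0}\Big)^{\frac{2\beta+d}{2\beta+2d}}\right\}.\tag{2}
$$

The lower bound holds for all sample sizes. It is attained if $n_0\le m$, if $\delta_{\rm ind}\le1/n_0$, or if there are polynomially many sources of at least a constant size.

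The paper makes three contributions.

1. **A cap on the diagonal term.** We give an example in which weighted ERM pays the whole diagonal term for every choice of weights. We then construct an estimator that replaces each $G_{kk}$ in (1) by $\min\{G_{kk},\widetilde O(1/n_k)\}$.

2. **A gain of $d/2$ derivatives.** Sources too small to be estimated individually still reveal the directions in which the pooled score can be wrong. Fitting these directions on the target gives the last two entries of (2).

3. **A matching lower bound.** No estimator improves on (2) by more than a subpolynomial factor, even if the target covariates are known to be standard Gaussian.

## 2 Preliminary

### 2.1 Conditional randomization tests

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We measure the error of a conditional law $\widehat P$ by

$$
\mathcal D(\widehat P)=\mathbb E_{Z\sim p_0}H^2\big(P_0(\cdot|Z),\widehat P(\cdot|Z)\big).
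$$

Consider the CRT on $n_0$ target observations that are independent of $\widehat P$. By Theorem 4 of Berrett et al. (2020), its excess Type I error is at most the expected total variation distance between $\prod_iP_0(\cdot|Z_i)$ and $\prod_i\widehat P(\cdot|Z_i)$. Total variation is at most $H$, and $H^2$ is subadditive over products. Hence, under the null,

$$
\mathbb P(p\le\alpha)\le\alpha+\sqrt{n_0\,\mathbb E\mathcal D(\widehat P)}.\tag{3}
$$

### 2.2 Diffusion model

Domain $k\in\{0,\dots,K\}$ supplies $n_k\ge2$ independent training pairs $(X,Z)\in\mathbb R^{d_x}\times\mathbb R^{d_z}$ from $P_k$. Domain $0$ is the target. Put $N=\sum_{k=0}^Kn_k$ and $\ell=\log N$.

The forward process is $X_t=a_tX+\sigma_t\varepsilon$, where $a_t=e^{-t/2}$, $\sigma_t^2=1-e^{-t}$, and $\varepsilon$ is standard Gaussian. Let $p_{k,t}$ be the density of $(X_t,Z)$ in domain $k$, and let $s_k^*=\nabla_x\log p_{k,t}$. We take $t_0=1/N$ and $T=\ell$, and define

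$$
\langle s,s'\rangle_0=\frac1{T-t_0}\int_{t_0}^T\mathbb E_{p_{0,t}}[s^\top s']\,dt,\qquad \mathcal R_0(s)=\|s-s_0^*\|_0^2 .
$$

A score $s$ generates a conditional law $P_s$ through the reverse SDE, started from $N(0,I)$ at time $T$ and stopped at $t_0$.

### 2.3 Domain adaptation through weighted ERM

For a probability vector $\pi=(\pi_0,\dots,\pi_K)$ and $1\le j,k\le K$, set

$$
N_{\rm eff}^{-1}=\sum_{i=0}^K\frac{\pi_i^2}{n_i},\qquad \bar w_k=\frac{\pi_k}{1-\pi_0},\qquad G_{jk}=\langle s_j^*-s_0^*,\,s_k^*-s_0^*\rangle_0 .
$$

Terms multiplied by $(1-\pi_0)^2$ are read as zero when $\pi_0=1$. DA-Diff minimizes the $\pi$-weighted denoising loss. Its population minimizer is the pooled score $s_\pi^o=\nabla_x\log\sum_k\pi_kp_{k,t}$, and its transfer bias is $\mathcal R_0(s_\pi^o)$.

## 3 Theoretical results

Theorem 1 concerns weighted ERM. Theorems 2 and 3 give the improved upper bounds, and Theorem 4 gives the minimax rate. Corollary 1 applies them to the CRT. All proofs are in Appendix B.

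**Assumption 1 (Smoothness, tails and overlap).** Fix $\beta,C_x>0$ and $B\ge2$, and let $\varphi$ be the $N(0,C_x^{-1}I_{d_x})$ density. For every $k$,

$$
p_k(x|z)=\varphi(x)f_k(x,z),\qquad p_k(z)=p_0(z)q_k(z),\qquad p_0(z)\le Be^{-|z|^2/B}.
$$

The functions $f_k$ and $q_k$ have $\beta$-Hölder norm at most $B$ and are at least $1/B$.

These are the smoothness, tail and overlap conditions of Yang et al., including the individual overlap condition that they use to estimate $G$. We drop their requirements that each $G_{kk}$ vanish and that the weights be regular. The density $p_0(z)$ may be discontinuous and may vanish.

Throughout, $c,C>0$ depend only on $(\beta,d_x,d_z,B,C_x)$, and $N$ exceeds a constant of the same kind. Estimators may be randomized.

### 3.1 Weighted ERM and debiased score averaging

**Theorem 1 (Weighted ERM pays the diagonal term).** For every $R\ge1$, there are a target and two sources satisfying Assumption 1 such that

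$$
G_{11}\asymp G_{22}\asymp\frac1{\ell R^2},\qquad (\tfrac12,\tfrac12)\,G\,(\tfrac12,\tfrac12)^\top\le Ce^{-cR^2},
$$

and every $\pi$ satisfies $\mathcal R_0(s_\pi^o)\ge c(1-\pi_0)^2\operatorname{diag}(G)^\top\bar w$.

With $R=\ell$, the two source errors cancel to within any power of $1/N$. Nevertheless, weighted ERM has bias at least $c\ell^{-3}$ unless $\pi_0>1/2$, and in that case $N_{\rm eff}\le4n_0$.

**Theorem 2 (Risk of debiased score averaging).** For every $\pi$, there is an estimator $\widehat s$ that does not use $G$ and, under Assumption 1, satisfies

$$
\mathbb E\mathcal R_0(\widehat s)\le\ell^CN_{\rm eff}^{-2\Gamma}+C(1-\pi_0)^2\Big[\bar w^\top G\bar w+\sum_{k=1}^K\bar w_k\min\Big\{G_{kk},\frac{\ell^C}{n_k}\Big\}\Big].
$$

**Remark 1.** The cap is parametric, although source $k$ alone determines its own score only at the rate $n_k^{-2\Gamma}$. The estimator builds a very noisy but nearly unbiased estimate of each source score. Averaging over the sources then removes the noise.

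### 3.2 The minimax rate

From now on, $n_1=\dots=n_K=m$ and $\bar w$ is uniform.

**Theorem 3 (Correction on the target).** There are constants $m_*$ and $a_*$ with the following property. Suppose $m\ge m_*$ and $K\ge n_0^{a_*}$. For every $M\in[1,n_0]$, there is an estimator that, under Assumption 1, satisfies

$$
\mathbb E\mathcal R_0(\widehat s)\le\ell^C\Big[N^{-2\Gamma}+\bar w^\top G\bar w+\frac M{n_0}+\frac1M\min\Big\{\operatorname{diag}(G)^\top\bar w,\ \frac{M^{-2\beta/d}}m\Big\}\Big].
$$

Let $1/(Km)\le\delta_{\rm avg}\le\delta_{\rm ind}\le1$. Let $\mathcal P$ consist of all $(P_0,\dots,P_K)$ that satisfy Assumption 1 and

$$
\bar w^\top G\bar w\le\delta_{\rm avg},\qquad \operatorname{diag}(G)^\top\bar w\le\delta_{\rm ind}.
$$

**Theorem 4 (Minimax rate).** With $\Psi$ as in (2), put

$$
\mathfrak R=N^{-2\Gamma}+\min\{\delta_{\rm avg},n_0^{-2\Gamma}\}+\Psi .
$$

(a) For all $n_0,m,K$,
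$$
\inf_{\widehat s}\sup_{\mathcal P}\mathbb E\mathcal R_0(\widehat s)\ge e^{-C\sqrt\ell}\,\mathfrak R .
$$
This remains true if $p_0(z)$ is fixed to be standard Gaussian.

(b) The same minimax risk is at most $\ell^C\mathfrak R$ in each of the following cases:

- $n_0\le m$;
- $\delta_{\rm ind}\le1/n_0$;
- $m\ge m_*$ and $K\ge n_0^{a_*}$.

Both parts also hold for $\inf_{\widehat P}\sup_{\mathcal P}\mathbb E\mathcal D(\widehat P)$.

**Remark 2.** If $\delta_{\rm ind}\le1/\max\{m,n_0\}$, then $\Psi=\delta_{\rm ind}$. In this range the diagonal term in (1) is optimal among all estimators, up to $N^{o(1)}$.

**Remark 3.** Let $m\ge m_*$ be fixed, $\delta_{\rm ind}=1$, $\delta_{\rm avg}\le1/n_0$, and $K=n_0^a$ for any sufficiently large fixed $a$. The minimax risk is then

$$
n_0^{-\frac{2\beta+d}{2\beta+2d}+o(1)} .
$$

This is the single-domain rate for smoothness $\beta+d/2$, and increasing $a$ does not improve its exponent. For $\beta=2$ and $d=21$, the exponent is $25/46$. The best exponent that (1) guarantees on this class is $4/25$.

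### 3.3 Conditional independence testing

**Corollary 1 (Type I error).** Run the CRT on $n_0$ fresh target observations, using the generator of Theorem 2 with $\pi_k=n_k/N$. Under the null, uniformly over $\mathcal P$ and over test statistics,

$$
\mathbb P(p\le\alpha)\le\alpha+\ell^C\sqrt{n_0\big[N^{-2\Gamma}+\delta_{\rm avg}+\min\{\delta_{\rm ind},1/m\}\big]} .
$$

Suppose $N$ is polynomial in $n_0$. The excess vanishes if, for some $\epsilon>0$,

$$
N\ge n_0^{1/(2\Gamma)+\epsilon},\qquad \delta_{\rm avg}\le n_0^{-1-\epsilon},\qquad m\ge n_0^{1+\epsilon}.
$$

Yang et al. require $N_{\rm eff}$ polynomially larger than $n_0^{1/\Gamma}$ and every $G_{kk}$ polynomially smaller than $n_0^{-2}$. The halved exponents come from the standard inequality (3). The new point is that no condition on the individual $G_{kk}$ remains.

## 4 Conclusion

The diagonal term in the bound of Yang et al. is sharp for weighted pooling. Other estimators can replace it by (2), but by nothing polynomially smaller.

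Some gaps remain. The upper and lower bounds differ by a factor $e^{C\sqrt{\log N}}$. We have no matching upper bound outside the three cases of Theorem 4(b), and Corollary 1 gives only a sufficient condition. The estimators use the class constants, Theorem 4(b) tunes them with the discrepancy levels, and we do not address computation.

## A Related work

### A.1 Diffusion models for transfer learning

The closest work is Yang et al. (2026), which builds on the single-domain theory of Fu et al. (2024). Cheng et al. (2025) assume a shared representation. Yang and Madrid Padilla (2026) correct a pooled score on target data, assuming that the correction has a compositional structure. Xie et al. (2026) estimate a score difference with Sobolev regularization.

Theorem 3 also corrects a pooled score, but it assumes no extra regularity of the correction. The gain is derived from cancellation among the sources. Averages of scores fitted to a single distribution are studied by Razafindralambo et al. (2026).

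### A.2 Domain adaptation and weighted ERM

Q. Zhang et al. (2026) obtain a Fisher-weighted quadratic transfer bias in parametric models with nearby sources. Chakraborty and Maity (2026) find parametric minimax rates under individual bias bounds, which do not express cancellation. Cai and Yuan (2011) estimate the mean of many sparsely sampled curves when the design is independent of the curves. Our lower bound exploits dependence between a source's design and its conditional law. Y. Zhang et al. (2026) use external data for the CRT in a sparse linear model, with the same square-root dependence on the test sample size as in (3).

### A.3 Origins of the techniques

- Lemma 2 uses barycentric spanners (Awerbuch and Kleinberg, 2008).
- Lemma 3 combines Smolyak's (1963) truncation with higher-order bias correction, as in Robins et al. (2008).
- Learning a subspace from second moments of many small tasks appears in Kong et al. (2020).
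- Combining Maurey's sampling argument with a deterministic approximation follows Makovoz (1996).
- Moment matching for lower bounds goes back to Lepski et al. (1999). For populations of small samples, see Tian et al. (2017) and Lee and Kennedy (2026).
- We use the standard Assouad, Fano and Varshamov–Gilbert lemmas from Chapter 2 of Tsybakov (2009).

## B Proof of Theorems

Write $\beta'=\min\{\beta,1\}$. Since $d\ge2$, we have $2\Gamma<\beta'$. For a measure $P$, we write $P(F)=\int F\,dP$.

### B.1 Normalized scores

The first $\lfloor n_k/2\rfloor$ observations of each domain form the *design sample*. The others form the *fitting samples*. Let $\widehat\mu$ be the empirical law of $Z$ in the pooled design sample, and let $\mu=\mathbb E\widehat\mu$.

The density of $\mu$ is $\bar qp_0$, where $\bar q$ is a convex combination of the $q_k$. Thus $P_k$ has density $g_k=f_kq_k/\bar q$ with respect to $\varphi\otimes\mu$. With $b=B^3$, we have $1/b\le g_k\le b$, and $g_k$ has Hölder norm at most $C$.

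Let $\varphi_t$ be the density of $X_t$ when $X\sim\varphi$. In this Gaussian model, $X$ given $X_t=x$ has the law of $x_\xi=\alpha_tx+\sqrt{v_t}\,\xi$, where $\xi\sim N(0,I)$ and

$$
\alpha_t=\frac{a_t}{a_t^2+C_x\sigma_t^2},\qquad v_t=\frac{\sigma_t^2}{a_t^2+C_x\sigma_t^2}.
$$

Put $\kappa_t=\alpha_t/\sqrt{v_t}$, so that $\kappa_t^2\asymp(e^t-1)^{-1}$. For $\omega=(x,z,t)$, define

$$
A_k(\omega)=\mathbb E_\xi\, g_k(x_\xi,z),\qquad V_k(\omega)=\mathbb E_\xi[\xi\,g_k(x_\xi,z)],\qquad r_k=V_k/A_k .
$$

Then $1/b\le A_k\le b$ and $|r_k|\le b^2$. Multiplying $g_k$ by a function of $z$ does not change $r_k$.

The law of $(X_t,Z)$ has density $A_k$ with respect to $\varphi_t\otimes\mu$, and $\nabla_xA_k=\kappa_tV_k$. Hence $s_k^*=\nabla\log\varphi_t+\kappa_tr_k$.

We identify any score $s=\nabla\log\varphi_t+\kappa_tr$ with $r$. The measure

$$
\Lambda(d\omega)=\frac{\kappa_t^2}{T-t_0}\,\varphi_t(x)\,dx\,\mu(dz)\,dt,\qquad t\in[t_0,T],
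$$

has mass at most $C$, and

$$
\mathcal R_0(s)=\int|r-r_0|^2A_0\,d\Lambda\asymp\|r-r_0\|_{L^2(\Lambda)}^2 .
$$

Projecting $r$ onto the ball of radius $b^2$ does not increase the risk. We may therefore restrict attention to bounded $r$.

**Lemma 1 (From scores to distributions).** If $r$ is bounded, then $\mathcal D(P_s)\le C\big(\ell\,\mathcal R_0(s)+N^{-\beta'}\big)$.

*Proof.* The reverse drift is linear plus bounded, so Girsanov's theorem applies. With data processing, it gives

$$
\mathbb E_Z{\rm KL}\big(p_{0,t_0}(\cdot|Z)\,\|\,P_s(\cdot|Z)\big)\le\mathbb E_Z{\rm KL}\big(p_{0,T}(\cdot|Z)\,\|\,N(0,I)\big)+\tfrac T2\mathcal R_0(s).
$$

The first term on the right is at most $Ce^{-T}$ by convexity of KL.

Next, $p_{0,t}(x|z)=\varphi_t(x)\,\mathbb E_\xi f_0(x_\xi,z)$. For $t\le1$, we have $H^2(\varphi_t,\varphi)\le Ct^2$ and

$$
|\mathbb E_\xi f_0(x_\xi,z)-f_0(x,z)|\le C(t|x|+\sqrt t)^{\beta'} .
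$$

Early stopping therefore costs at most $Ct_0^{\beta'}$ in $H^2$. The lemma follows from $H^2\le{\rm KL}$ and the triangle inequality. ∎

### B.2 Proof of Theorem 1

Let $\chi$ be smooth and odd, with $\chi'$ compactly supported, $0\le\chi'\le1$, and $\chi'=1$ on $[-1,1]$. Take $P_0=\varphi\otimes N(0,I)$. Index the two sources by $\pm$, and set

$$
f_\pm(x)\propto e^{\pm\eta\chi(x_1/R)},\qquad q_\pm(z)=1\pm\eta\sin z_1 .
$$

For a small constant $\eta$, Assumption 1 holds for all $R\ge1$.

Let $F_\pm=\mathbb E_\xi f_\pm(x_\xi)\asymp1$ and $D_\pm=\mathbb E_\xi[\chi'(x_{\xi,1}/R)f_\pm(x_\xi)]$. Then

$$
s_\pm^*-s_0^*=\pm\frac{\eta\alpha_t}R\,\frac{D_\pm}{F_\pm}\,e_1 .
$$

We have $0\le D_\pm\le F_\pm$ and $\int D_\pm\varphi_t\ge c$. The time average of $\alpha_t^2$ is of order $1/\ell$. This gives $G_{kk}\asymp1/(\ell R^2)$.

Also $1-D_\pm/F_\pm\le C\,\mathbb P_\xi(|x_{\xi,1}|>R)$. The mean of the right side under $\varphi_t$ is at most $Ce^{-cR^2}$, which proves the cancellation.

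Finally,

$$
s_\pi^o-s_0^*=\frac{\eta\alpha_t}R\cdot\frac{(\pi_+D_+-\pi_-D_-)+\eta\sin z_1\,(\pi_+D_++\pi_-D_-)}{\pi_0+\pi_+q_+F_++\pi_-q_-F_-}\,e_1 .
$$

The denominator is at most $C$. Since $\mathbb E\sin Z_1=0$, the mean square of the numerator over $z$ is at least $c(\pi_+D_++\pi_-D_-)^2$. By Jensen's inequality, its mean over $x$ is at least $c(1-\pi_0)^2$. Integrating over $t$ completes the proof. ∎

### B.3 Local estimators under an arbitrary design

The function $S(\omega)$ below measures how many observations a domain needs in order to be informative at $\omega$.

**Lemma 2 (Local estimators).** From the design sample one can compute $S(\omega)\in[\ell^6,\infty]$ and functions $F_{j,\omega}:\mathbb R^d\to\mathbb R^{1+d_x}$ such that the following hold with probability at least $1-1/N$.

(i) $\Lambda(S>u)\le\ell^C/u$ for $1\le u\le N$.

(ii) If $j\ge0$ and $2^{j(2\beta+d)}S(\omega)\le N$, then for every $k$,

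$$
\big|P_k(F_{j,\omega})-(A_k,V_k)(\omega)\big|\le C\ell^{-2}2^{-j\beta},\qquad P_k(|F_{j,\omega}|^2)\le C\ell^{-6}2^{jd}S(\omega).
$$

*Proof.* Let $h_j=2^{-j}\ell^{-2/\beta'}$. For $U\in\{1,2,4,\dots\}$, call $(j,U)$ *admissible* if $Nh_j^{2\beta+d}\ge\ell^2U$. At most $C\ell$ levels $j$ occur in admissible pairs.

**Cells.** Round each $z\in[-\ell,\ell]^{d_z}$ to a point $[z]$ of a grid with mesh $N^{-1/\beta'}$. At level $j$, write $h=h_j$ and tile space by cubes of side $h$. A *cell* $Q$ is the set of $z$ for which $[z]$ lies in a given cube. There are at most $(3\ell/h)^{d_z}$ nonempty cells.

On $Q$, let $\phi(z)\in[-1,1]^p$ list the monomials of degree at most $\lfloor\beta\rfloor$ in $([z]-\text{center})/h$. At admissible levels $h^\beta\ge1/N$. Taylor's theorem then gives, for each $x'$,

$$
g_k(x',\cdot)=\theta^\top\phi+O(h^\beta)\ \text{ on }Q,\qquad|\theta|\le C.\tag{4}
$$

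Consider the sets $E=\{z\in Q:\theta^\top\phi(z)\ge1\}$ with $\theta\in\mathbb R^p$. By Sauer's lemma there are at most $N^C$ of them over all cells and levels. Bernstein's inequality and a union bound show that, with probability at least $1-1/N$, all of them satisfy

$$
|(\widehat\mu-\mu)(\phi1_E)|\le C\Big(\sqrt{\mu(E)\ell/N}+\ell/N\Big).\tag{5}
$$

We work on this event. One coordinate of $\phi$ equals $1$, so $\mu(E)\le2\max\{\widehat\mu(E),\ell^2/N\}$.

**Kernels in $z$.** Fix an admissible $(j,U)$ and put $\epsilon=h^{d_z}/U\ge\ell^2/N$. Call $E$ *heavy* if $\widehat\mu(E)\ge\epsilon$. Call $z\in Q$ *covered* if

$$
\phi(z)=\sum_{E\subset Q\text{ heavy}}c_E\frac{\widehat\mu(\phi1_E)}{\widehat\mu(E)}\quad\text{with}\quad\sum_E|c_E|\le p .
$$

For such $z$, define $\mathsf W=\sum_Ec_E1_E/\widehat\mu(E)$. Then $|\mathsf W|\le p/\epsilon$ and $\mu(|\mathsf W|)\le2p$. By (5) and admissibility,

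$$
|\mu(\mathsf W\phi)-\phi(z)|\le C\sqrt{\ell/(N\epsilon)}\le Ch^\beta .
$$

Together with (4), this gives

$$
\big|\mu(\mathsf Wg_k(x',\cdot))-g_k(x',z)\big|\le Ch^\beta,\qquad\mu(\mathsf W^2)\le CUh^{-d_z}.\tag{6}
$$

**Most points are covered.** Suppose $z\in Q$ is not covered. By separation, there is a $\theta$ with $\theta^\top\phi(z)=p$ and $|\theta^\top\widehat\mu(\phi1_E)|<\widehat\mu(E)$ for every heavy $E\subset Q$. The two sets $\{\pm\theta^\top\phi\ge1\}\cap Q$ are therefore not heavy. Their total $\mu$-mass is at most $4\epsilon$.

Draw $Z_0,\dots,Z_n$ independently from $\mu$, where $n=\lfloor1/(8\epsilon)\rfloor$. Call an index $i$ *exposed* if $Z_i$ lies in a cell and some $\theta$ satisfies $\theta^\top\phi(Z_i)=p$ and $|\theta^\top\phi|<1$ at all other draws in that cell. If $Z_0$ is uncovered, then index $0$ is exposed with conditional probability at least $1/2$.

In each cell, choose among the vectors $\phi(Z_i)$ a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$, so its index is not exposed. Each cell thus has at most $p$ exposed indices. By exchangeability,

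$$
\mu(\text{uncovered points})\le\frac{2p(3\ell/h)^{d_z}}{n+1}\le\frac{C\ell^{d_z}}U .
$$

Let $U_2(z)$ be the least $U$ such that $z$ is covered for every $j$ with $(j,U)$ admissible. Put $U_2=\infty$ outside $[-\ell,\ell]^{d_z}$. A union bound over $j$ gives $\mu(U_2>u)\le\ell^C/u+N^{-2}$ for all $u>0$.

**Kernels in $x$.** Define

$$
U_1(x,t)=1+\mathbb E_\xi\frac{1\{|x_\xi|_\infty\le\ell\}}{\varphi(x_\xi)},\qquad S(\omega)=\ell^2h_0^{-(2\beta+d)}U_1(x,t)U_2(z).
$$

Reset $S$ to $\infty$ when $\mathbb P_\xi(|x_\xi|_\infty>\ell)>N^{-2}$. By Markov's inequality, this happens on a set of $\varphi_t$-mass at most $N^{-2}$. Since $\int U_1\varphi_t=1+(2\ell)^{d_x}$, part (i) follows by integrating first over $z$ and then over $(x,t)$.

Let $\mathsf K$ be a bounded kernel on $[-1,1]^{d_x}$ that reproduces polynomials of degree $\lfloor\beta\rfloor$. Under the condition in (ii), the pair $(j,U_2(z))$ is admissible. Using its kernel $\mathsf W$, set

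$$
F_{j,\omega}(x',z')=\frac{\mathsf W(z')}{\varphi(x')}\,\mathbb E_\xi\Big[(1,\xi)\,1\{|x_\xi|_\infty\le\ell\}\,h^{-d_x}\mathsf K\Big(\frac{x'-x_\xi}h\Big)\Big].
$$

By (6) and Taylor's theorem in $x$, the smoothing bias is $O(h^\beta)$. By Cauchy–Schwarz, the indicator adds a bias of $O(1/N)$.

Since $\ell h\le1$, we have $\varphi(x')\asymp\varphi(x_\xi)$ wherever the integrand is nonzero. Cauchy–Schwarz in $\xi$ and (6) then give $P_k(|F_{j,\omega}|^2)\le Ch^{-d}U_1U_2$. Part (ii) follows because $h_0^\beta\le\ell^{-2}$. ∎

In Sections B.4 and B.5 we condition on a design sample for which Lemma 2 holds. Our estimators of $r$ are bounded, so the other design samples add only $C/N$ to the risk.

### B.4 Proof of Theorem 2

**Lemma 3 (A nearly unbiased ratio).** Fix $\omega$ and $J\ge0$ with $2^{J(2\beta+d)}S(\omega)\le N$. If $n_k\ge S(\omega)$, the fitting sample of domain $k$ yields an estimator $\widehat r_k$ with

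$$
|\mathbb E\widehat r_k-r_k(\omega)|\le C2^{-J\beta},\qquad\mathbb E|\widehat r_k-\mathbb E\widehat r_k|^2\le C2^{Jd}S(\omega)/n_k .
$$

*Proof.* Note that $J\le\ell$. Let $L=\lceil\ell^2\rceil$. Split the fitting sample into blocks $0,\dots,L$, each of size at least $cn_k/\ell^2$. Let $\bar F_{i,j}$ be the average of $F_{j,\omega}$ over block $i$, and put $\bar F_{i,-1}=0$. Define polynomials in a formal variable $\zeta$ by

$$
(\widehat A_i,\widehat V_i)(\zeta)=\sum_{j=0}^J(\bar F_{i,j}-\bar F_{i,j-1})\zeta^j,\qquad
\widehat\Phi=\frac{\widehat V_0}b\sum_{n=0}^L\prod_{i=1}^n\Big(1-\frac{\widehat A_i}b\Big).
$$

Let $\widehat r_k$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^J$ in $\widehat\Phi$.

Write $A,V,\Phi$ for the expectations of these polynomials. By independence, $\Phi=b^{-1}V\sum_{n\le L}(1-A/b)^n$.

For a random polynomial $P=\sum_jP_j\zeta^j$, put $\|P\|_a=\sum_j2^{ja}(\mathbb E|P_j|^2)^{1/2}$. This norm is submultiplicative for independent factors. Lemma 2(ii) gives

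$$
\|(A,V)-(A_k,V_k)(\omega)\|_\beta\le\frac C\ell,\qquad
\|(\widehat A_i,\widehat V_i)-(A,V)\|_{-d/2}\le\epsilon:=\frac C\ell\sqrt{\frac{S(\omega)}{n_k}} .
$$

Both right sides are $O(1/\ell)$. Hence $\|1-A/b\|_\beta$ and $\|1-\widehat A_i/b\|_{-d/2}$ are at most $\varrho=1-1/(2b^2)$.

*Bias.* We have $\|\Phi\|_\beta\le C$, so the coefficients of degree above $J$ sum to $O(2^{-J\beta})$. Moreover,

$$
\Phi(1)=\frac{V(1)}{A(1)}\big[1-(1-A(1)/b)^{L+1}\big]=r_k(\omega)+O(2^{-J\beta}),
$$

by Lemma 2(ii) and $\varrho^L\le1/N$.

*Variance.* Replacing the random factors by their means one at a time gives

$$
\|\widehat\Phi-\Phi\|_{-d/2}\le C\epsilon\sum_{n\ge0}(n+1)\varrho^{n-1}\le C\epsilon .
$$

The root mean square of $\widehat r_k-\mathbb E\widehat r_k$ is at most $2^{Jd/2}$ times this norm. ∎

**The estimator.** If $S(\omega)>N_{\rm eff}$, output $\widehat r(\omega)=0$. Otherwise, let $J$ be the largest integer with $2^{J(2\beta+d)}S(\omega)\le N_{\rm eff}$. Lemmas 2 and 3 apply because $N_{\rm eff}\le N$.

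Put $\varpi_k=1$ if $n_k\ge S(\omega)$, and $\varpi_k=A_k(\omega)$ otherwise. We estimate the pair $(\varpi_k,\varpi_kr_k)$ by $(1,\widehat r_k)$ in the first case, and by the fitting-sample average of $F_{J,\omega}$ in the second. In both cases the bias is $O(2^{-J\beta})$ and the variance is $O(2^{Jd}S/n_k)$.

Average these independent estimates with weights $\pi_k$. Clip the first component to $[1/b,b]$, divide the second component by it, and project onto the ball of radius $b^2$. Call the result $\widehat r(\omega)$.

**Estimation error.** Let $\widetilde r=\sum_k\pi_k\varpi_kr_k/\sum_k\pi_k\varpi_k$. The choice of $J$ balances the squared bias $2^{-2J\beta}$ against the variance $2^{Jd}S/N_{\rm eff}$. Hence

$$
\mathbb E|\widehat r-\widetilde r|^2\le C\min\{1,S/N_{\rm eff}\}^{2\Gamma}
$$

at every $\omega$. Since $2\Gamma<1$, Lemma 2(i) gives

$$
\mathbb E\|\widehat r-\widetilde r\|_{L^2(\Lambda)}^2\le\ell^CN_{\rm eff}^{-2\Gamma}.\tag{7}
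$$

**Transfer bias.** Write $\varpi_k=1+(\varpi_k-1)$ in the numerator of $\widetilde r-r_0$. Cauchy–Schwarz gives

$$
|\widetilde r-r_0|^2\le C\Big|\sum_{k\ge1}\pi_k(r_k-r_0)\Big|^2+C(1-\pi_0)\sum_{k\ge1}\pi_k1\{S>n_k\}|r_k-r_0|^2 .
$$

The first term integrates to at most $C(1-\pi_0)^2\bar w^\top G\bar w$. By boundedness and Lemma 2(i), the integral of $1\{S>n_k\}|r_k-r_0|^2$ is at most $C\min\{G_{kk},\ell^C/n_k\}$. Together with (7), this proves Theorem 2. ∎

### B.5 Proof of Theorem 3

The next lemma approximates a weighted average of vectors by a subspace that depends only on their second moments.

**Lemma 4 (Random spans).** Let $\Phi_1,\dots,\Phi_K\in\mathbb R^P$ and $\Sigma=K^{-1}\sum_k\Phi_k\Phi_k^\top$. Let $\Phi_1^\circ,\dots,\Phi_K^\circ$ lie in a subspace $\mathcal V_0$, let $|c_k|\le1$, and let $\widehat\Sigma\succeq0$. Let $\mathcal V$ be spanned by $\mathcal V_0$ and $n$ independent $N(0,\widehat\Sigma)$ vectors. On a suitable probability space there is a $v\in\mathcal V$ such that, for every coordinate $i$,

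$$
\mathbb E\Big(v-\frac1K\sum_kc_k\Phi_k\Big)_i^2\le\frac4{nK}\sum_k(\Phi_k-\Phi_k^\circ)_i^2+6\|\widehat\Sigma-\Sigma\|_{\rm op}.
$$

*Proof.* Let $\mathbf\Phi$ and $\mathbf\Phi^\circ$ have columns $\Phi_k/\sqrt K$ and $\Phi_k^\circ/\sqrt K$, and let $u=(c_k/\sqrt K)_k$. Pad with zeros so that there are at least $P$ columns. The polar decomposition gives $\mathbf\Phi=\Sigma^{1/2}O$ with $OO^\top=I_P$.

Realize the Gaussian vectors as $\widehat\Sigma^{1/2}O\gamma_j$, with $\gamma_j$ standard Gaussian. Put $\widetilde u=n^{-1}\sum_j(\gamma_j^\top u)\gamma_j$. For any fixed vector $a$,

$$
\mathbb E\big(a^\top(\widetilde u-u)\big)^2\le2|a|^2/n,\qquad\mathbb E(a^\top\widetilde u)^2\le3|a|^2 .
$$

Take $v=\widehat\Sigma^{1/2}O\widetilde u+\mathbf\Phi^\circ(u-\widetilde u)\in\mathcal V$. Then

$$
v-\mathbf\Phi u=(\mathbf\Phi-\mathbf\Phi^\circ)(\widetilde u-u)+(\widehat\Sigma^{1/2}-\Sigma^{1/2})O\widetilde u .
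$$

Apply the two moment bounds row by row, and use $\|\widehat\Sigma^{1/2}-\Sigma^{1/2}\|_{\rm op}^2\le\|\widehat\Sigma-\Sigma\|_{\rm op}$ (Bhatia, 1997, Theorem X.1.1). ∎

If $m\ge n_0$, Theorem 3 follows from Theorem 2, so assume $m<n_0$. In this proof, sums over $k$ run over the sources. Put $\bar r=K^{-1}\sum_kr_k$ and $\delta=\operatorname{diag}(G)^\top\bar w$. Since $\|\bar r-r_0\|_{L^2(\Lambda)}^2\le C\bar w^\top G\bar w$, we aim to approximate $\bar r$.

Fix an integer $J_0$ with

$$
2\beta'J_0\ge(d+1)(1+2\beta/d),\tag{8}
$$

and set $m_*=4J_0$.

**Step 1: restriction to the sparse region.** Run the estimator of Theorem 2 with $\pi_0=0$ and uniform source weights. It does not use the target fitting sample, and $N_{\rm eff}=Km\ge N/2$. On $\{S\le m\}$ we have $\widetilde r=\bar r$, so (7) controls its error there.

The points with $S>n_0$ or $|x|_\infty>\ell$ have $\Lambda$-mass at most $\ell^C/n_0$. It remains to treat

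$$
\mathcal B=\{\omega:m<S(\omega)\le n_0,\ |x|_\infty\le\ell\},\qquad\Lambda(\mathcal B)\le\ell^C/m .
$$

**Step 2: regularity and discretization.** Use the coordinates $(y,z,\tau)=(\alpha_tx,z,\log v_t)$. In them, $\mathcal B$ lies in a box of side $C\ell$, and

$$
(A_k,V_k)=\int(1,e^{-\tau/2}u)\,g_k(y+u,z)\,(2\pi e^\tau)^{-d_x/2}\exp\big(-|u|^2e^{-\tau}/2\big)\,du .
$$

The kernel has bounded $L^1$ norm for complex $\tau$ with $|\operatorname{Im}\tau|\le1$. So $A_k$ and $V_k$ are holomorphic in $\tau$ on this strip, with bounded $\beta$-Hölder norm in $(y,z)$. On a narrower strip of constant width, the same holds for

$$
r^{\rm p}=\frac{\sum_kV_k}{\sum_kA_k}\qquad\text{and}\qquad W_k=V_k-r^{\rm p}A_k=A_k(r_k-r^{\rm p}).
$$

In particular, all these functions are jointly $\beta'$-Hölder.

Tile the box by cubes of side $n_0^{-1/\beta'}$. Pick one point of $\mathcal B$ from each cube that meets $\mathcal B$. This gives a set $\Omega$ with $|\Omega|\le(\ell n_0)^C$. Moving each point of $\mathcal B$ to its representative changes the functions above by $O(1/n_0)$. Let $\|\cdot\|$ be the $L^2$ norm on $\Omega$ under the image of $\Lambda|_{\mathcal B}$.

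The vector $r^{\rm p}$ minimizes $\sum_kA_k|r_k-\cdot|^2$ at each point, and the $W_k$ are bounded. Therefore

$$
\frac1K\sum_k\|W_k\|^2\le\ell^C\min\{\delta,1/m\}+Cn_0^{-2}.\tag{9}
$$

**Step 3: a multiscale expansion.** Put $M_l=M2^{-l(d+1)}$, and let $l_1$ be the largest $l$ with $M_l\ge1$. For each $0\le l\le l_1$ and each dyadic cube $Q$ of side $2^{-l}$ that meets $\Omega$, choose $\omega_Q\in Q\cap\Omega$. With $a=A_k(\omega_Q)$, define on $Q$

$$
\Phi_{k,Q,j}=W_k\,[2^{l\beta'}(A_k-a)]^j\quad(0\le j<J_0),\qquad T_{k,l}=W_k\sum_{j<J_0}\frac{(a-A_k)^j}{a^{j+1}} .
$$

Then

$$
r_k-r^{\rm p}-T_{k,l}=\frac{W_k}{A_k}\Big(1-\frac{A_k}a\Big)^{J_0}=O\big(2^{-l\beta'J_0}|W_k|\big).
$$

Put $T_{k,-1}=0$. We claim that on $Q$,

$$
T_{k,l}-T_{k,l-1}=2^{-l\beta'J_0}\sum_{j<J_0}c_{k,Q,j}\Phi_{k,Q,j}
$$

for scalars $|c_{k,Q,j}|\le C$. This is clear for $l=0$.

For $l\ge1$, the left side is $W_kP(A_k)$. Here $P$ is the difference of two Taylor polynomials of $u\mapsto1/u$, both centered within $C2^{-l\beta'}$ of $a$. The polynomial $e\mapsto P(a+2^{-l\beta'}e)$ has degree below $J_0$ and is $O(2^{-l\beta'J_0})$ on $|e|\le1/(2b)$. Its coefficients are therefore of the same order, which proves the claim.

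Summing over $l$ and averaging over $k$ gives

$$
\bar r=r^{\rm p}+\sum_{l\le l_1}2^{-l\beta'J_0}\sum_{Q,j}1_Q\,\frac1K\sum_kc_{k,Q,j}\Phi_{k,Q,j}+O\Big(\frac{2^{-l_1\beta'J_0}}K\sum_k|W_k|\Big).\tag{10}
$$

Rescale $Q$ to the unit cube. Then $2^{l\beta'}(A_k-a)$ has bounded Hölder norm in $(y,z)$, uniformly for $\tau$ in a complex neighborhood of constant width. The same therefore holds for $\Phi_{k,Q,j}$.

Expand $\Phi_{k,Q,j}$ in $\tau$ to degree $C\ell$ on a bounded number of intervals. Then expand each coefficient in $(y,z)$ on about $M_l$ subcubes. This gives a known space $\mathcal V_Q$ of piecewise polynomials, of dimension at most $C\ell M_l$, that approximates every $\Phi_{k,Q,j}$ uniformly within $CM_l^{-\beta/d}$.

**Step 4: estimation of second moments.** Regard $\Phi_{k,Q,j}$ as the vector of its values on $Q\cap\Omega$. Let $\Sigma_{Q,j}=K^{-1}\sum_k\Phi_{k,Q,j}\Phi_{k,Q,j}^\top$.

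Call a *moment* any average over $k$ of a product of at most $2J_0$ coordinates of $(A_k,V_k)$, evaluated at points of $\Omega$. The coordinates of $r^{\rm p}$ are ratios of moments. Each entry of $\Sigma_{Q,j}$ is a polynomial of bounded degree in $r^{\rm p}$ and the moments, with coefficients at most $n_0^C$.

Let $j_*$ be the largest integer with $2^{j_*(2\beta+d)}\le K^{1/(8J_0)}$. If $a_*\ge2$, Lemma 2(ii) applies at level $j_*$ throughout $\Omega$. Estimate each product by evaluating the corresponding coordinates of $F_{j_*,\omega}$ at distinct fitting observations of source $k$. This is possible because $m\ge4J_0$.

After averaging over $k$, the bias is $O(2^{-j_*\beta})$. The variance is at most

$$
(Cn_02^{j_*d})^{2J_0}/K\le Cn_0^{2J_0}K^{-3/4}.
$$

Clip the estimated moments to their known ranges and plug them in. Then project the estimated matrices onto the positive semidefinite cone in Frobenius norm. We obtain

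$$
\mathbb E\max_\Omega|\widehat r^{\rm p}-r^{\rm p}|^2+\mathbb E\|\widehat\Sigma_{Q,j}-\Sigma_{Q,j}\|_{\rm op}\le(\ell n_0)^CK^{-c}.
$$

These constants do not depend on $a_*$. Choose $a_*$ so that the right side is at most $\ell^C/n_0$.

**Step 5: a small subspace near $\bar r$.** Let $\mathcal V$ be spanned by $\widehat r^{\rm p}$, the spaces $\mathcal V_Q$, and $\lceil M_l\rceil$ independent $N(0,\widehat\Sigma_{Q,j})$ vectors for each pair $(Q,j)$ at level $l$. Functions on $Q$ are extended by zero. Level $l$ has at most $\ell^C2^{l(d+1)}$ cubes, so $\dim\mathcal V\le\ell^CM$.

Put $e(u)=u^{-1}\min\{\delta,u^{-2\beta/d}/m\}$. Apply Lemma 4 to each average over $k$ in (10), in one of two ways:

- take $\Phi_k^\circ=0$ and use (9); or
- take the approximants from $\mathcal V_Q$ and use $\Lambda(\mathcal B)\le\ell^C/m$.

Cubes at one level are disjoint. With the better choice, level $l$ has expected squared error at most $\ell^C2^{-2l\beta'J_0}(e(M_l)+1/n_0)$. By (9) and $M_{l_1}\asymp1$, the remainder in (10) obeys the same bound with $l=l_1$.

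Condition (8) gives $2^{-2l\beta'J_0}e(M_l)\le e(M)$. There are at most $C\ell$ levels, so

$$
\mathbb E\min_{v\in\mathcal V}\|v-\bar r\|^2\le\ell^C\big(e(M)+1/n_0\big).\tag{11}
$$

**Step 6: selection on the target.** Clip every coordinate of $v\in\mathcal V$ to $[-b^2,b^2]$ and round it to a multiple of $1/N$. Extend the result to $\mathcal B$ through the representatives, and use the estimator of Step 1 outside $\mathcal B$. This gives a finite class $\mathcal F$.

Each member of $\mathcal F$ is determined by the position of $v$ relative to at most $N^C$ hyperplanes. Hence $\log|\mathcal F|\le C\ell\dim\mathcal V\le\ell^CM$.

Minimize the denoising loss over $\mathcal F$ on the target fitting sample, which is independent of $\mathcal F$. With $\xi_t=(X-\alpha_tX_t)/\sqrt{v_t}$, the loss of one observation is

$$
\mathcal L(r)=\frac1{T-t_0}\int_{t_0}^T\kappa_t^2\,\mathbb E\big[|r(X_t,Z,t)-\xi_t|^2\,\big|\,X,Z\big]dt .
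$$

Given $(X_t,Z)$, the vector $\xi_t$ has mean $r_0$, and its density is at most $b^2$ times the standard Gaussian density. So $\mathcal L(r)-\mathcal L(r_0)$ has mean $\mathcal R_0(r)$. By Jensen's inequality, its $p$-th absolute moment is at most $p!\,C^p\mathcal R_0(r)$ for $p\ge2$.

Bernstein's inequality and a union bound now show that the minimizer has conditional expected risk at most

$$
3\min_{\mathcal F}\mathcal R_0+C(1+\log|\mathcal F|)/n_0 .
$$

Step 1 and (11) bound the expectation of this minimum, which proves Theorem 3. ∎

### B.6 Proof of Theorem 4

**Upper bounds.** If $\delta_{\rm avg}>n_0^{-2\Gamma}$, use Theorem 2 with $\pi_0=1$. Otherwise, Theorem 2 with $\pi_k=n_k/N$ suffices whenever $\Psi=\min\{\delta_{\rm ind},1/m\}$. This equality holds if $n_0\le m$ or $\delta_{\rm ind}\le1/n_0$.

If $\Psi$ is smaller than this minimum, then $M=n_0\Psi$ lies in $[1,n_0]$. Theorem 3 with this $M$ gives the claim. Lemma 1 transfers these bounds to $\mathcal D$.

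**Lower bounds.** It suffices to treat $\mathcal D$. Lemma 1 then gives the bound for $\mathcal R_0$, because $\mathfrak R\ge N^{-2\Gamma}$ and $2\Gamma<\beta'$. In all constructions, $p_0(z)$ is standard Gaussian.

**Step 1: the first two terms.** Take $q_k\equiv1$. Tile $[0,1]^d$ by cubes of side $h=1/\lceil n^{1/(2\beta+d)}\rceil$. On each cube, place a rescaled copy $\psi_i$ of a fixed smooth bump whose integral in $x$ is zero. For signs $\theta_i$ and $a\le ch^\beta$, the function

$$
f_\theta=1+a\sum_i\theta_i\psi_i/\varphi
$$

satisfies Assumption 1. Flipping one sign changes the law of $n$ observations by KL divergence at most $Cna^2h^d\le1/2$. It contributes at least $ca^2h^d$ to the squared Hellinger distance on that cube. Assouad's lemma gives risk at least $ca^2$.

First give every domain the factor $f_\theta$, with $n=N$ and $a=ch^\beta$. Then $G=0$, and the bound is $cN^{-2\Gamma}$.

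Next give it to the target only, with $n=n_0$ and $a=c\min\{h^\beta,\sqrt{\delta_{\rm avg}}\}$. Then all $G_{jk}\le Ca^2\le\delta_{\rm avg}$, and the bound is $c\min\{\delta_{\rm avg},n_0^{-2\Gamma}\}$.

The remaining steps prove the bound $e^{-C\sqrt\ell}\Psi$. We construct random sources whose scores average to the target score, but whose samples carry almost no information about it.

**Step 2: parameters.** Let $M=\max\{1,n_0\Psi\}$. From (2),

$$
N^{-1}\le\Psi\le\min\{M/n_0,\ \delta_{\rm ind}/M,\ M^{-1-2\beta/d}/m\}.
$$

Set

$$
\lambda=\frac{e^{-\sqrt\ell}}m,\qquad a=e^{-\sqrt\ell}\sqrt{m\Psi M},\qquad H=\lceil\ell M^{1/d}\rceil,\qquad L=\lceil2\sqrt\ell\rceil .
$$

Then $a\le e^{-\sqrt\ell}\min\{M^{-\beta/d},\sqrt{m\delta_{\rm ind}}\}$.

Choose $z_*$ on the first axis so that the union $U$ of the two cubes $\pm(z_*+[-2,2]^{d_z})$ has Gaussian mass $\lambda$. We have $3\le|z_*|\le C\sqrt\ell$. So on $U$, the density $p_0$ is within a factor $e^{C\sqrt\ell}$ of $\lambda$.

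Let $U_0=z_*+[0,1]^{d_z}$. Let $\psi$ be odd and supported in $U$, with $|\psi|\le1$, Hölder norm at most $C$, and $\psi=1$ on $U_0$. For a small constant $\eta$, put

$$
y_i=1+\eta i/L,\qquad q^{(i)}=1+(y_i-1)\psi,\qquad i=0,\dots,L .
$$

Each $q^{(i)}$ is a density ratio satisfying Assumption 1.

Lagrange interpolation gives weights $c_i$ such that

$$
P(0)=\sum_ic_iP(y_i)\quad\text{for every polynomial }P\text{ of degree at most }L.\tag{12}
$$

They satisfy $\sum_ic_i=1$ and $|c_i|\le(2L/\eta)^L/(i!\,(L-i)!)$. Hence

$$
\rho:=\frac1{\sum_i|c_i|}\ge\Big(\frac\eta{4e}\Big)^L\ge e^{-C\sqrt\ell}.
$$

**Step 3: perturbations.** Tile $U_0$ by $H^{d_z}$ cubes, each carrying a rescaled copy $\chi_j$ of a fixed smooth bump. Let $e_1,\dots,e_D$, where $D=2H^d$, list the functions

$$
H^{-d_x/2}\chi_j(z)\cos(\nu^\top x),\qquad H^{-d_x/2}\chi_j(z)\sin(\nu^\top x),\qquad\nu\in\{H+1,\dots,2H\}^{d_x}.
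$$

For $v\in\mathbb R^D$, put $u_v=a\sum_pv_pe_p$.

Let $\mathcal G$ be the set of $v$ for which every derivative of $u_v$ of order $n\le\lfloor\beta\rfloor+1$ is bounded by $a\ell H^n$. For $v\in2\mathcal G$, the Hölder norm of $u_v$ is at most $Ca\ell H^\beta=o(1)$. Thus

$$
f_v(x,z)=\frac{1+u_v(x,z)}{1+\int u_v(x',z)\varphi(x')\,dx'}
$$

satisfies Assumption 1. It equals $1$ for $z\notin U_0$.

Let $\gamma\sim N(0,I_D)$. At each point, a derivative of $u_\gamma$ of order $n$ is Gaussian with standard deviation at most $CaH^n$. The field is periodic in $x$. A union bound over a grid of mesh $N^{-C}$, on the event $|\gamma|_\infty\le\ell$, gives $\mathbb P(\gamma\notin\mathcal G)\le e^{-c\ell^2}$. By Cauchy–Schwarz, $\mathcal G$ also contains the unit ball.

Fix $\omega$, and define the linear maps $A(v)=\mathbb E_\xi u_v(x_\xi,z)$ and $V(v)=\mathbb E_\xi[\xi u_v(x_\xi,z)]$. The normalized score of $f_v$ is $r(v)=V(v)/(1+A(v))$. The polynomial

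$$
\widetilde r(v)=V(v)\sum_{n<L}(-A(v))^n
$$

has degree at most $L$ and satisfies

$$
|r(v)-\widetilde r(v)|\le(Ca\ell)^{L+1}\le N^{-2+o(1)}\qquad(v\in2\mathcal G).\tag{13}
$$

The field $u_\gamma$ is stationary in $x$, so $\mathbb EA(\gamma)^2$ does not depend on $x$. Since $\nabla_xA=\kappa_tV$, the jointly Gaussian variables $A(\gamma)$ and $V(\gamma)$ are uncorrelated, hence independent. It follows that

$$
\mathbb E\widetilde r(y\gamma)=0\quad\text{for every }y.\tag{14}
$$

For $\theta\in\mathbb R^D$, let $\mathcal E_i=\exp\big(\gamma^\top\theta/y_i-|\theta|^2/(2y_i^2)\big)$. Apply (12) to the polynomial $y\mapsto\mathbb E\widetilde r(\theta+y\gamma)$. A Gaussian change of measure and (14) give

$$
\widetilde r(\theta)=\sum_ic_i\,\mathbb E\big[(\mathcal E_i-1)\,\widetilde r(y_i\gamma)\big].\tag{15}
$$

**Step 4: the prior.** Let $\epsilon=e^{-C_1\sqrt\ell}$ for a large constant $C_1$. By the Varshamov–Gilbert lemma, there is a set $\Theta\subset\{\pm\epsilon/\sqrt D\}^D$ with $\log|\Theta|\ge cD$ and pairwise squared distances at least $\epsilon^2/2$. Draw $\theta$ uniformly from $\Theta$, and give the target the factor $f_\theta$.

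Each source has a latent triple $(I,I',\gamma)$. Its covariate ratio is $q^{(I)}$. Its conditional factor $f$ is $f_{y_{I'}\gamma}$ if $\gamma\in\mathcal G$, and $1$ otherwise.

Under a base law $\Pi$, the three latent variables are independent, $\gamma$ is standard Gaussian, and $I$ and $I'$ each equal $i$ with probability $\rho|c_i|$. In particular, $\mathbb E_\Pi\operatorname{sgn}(c_I)=\rho$. Define

$$
\tau_\theta^0=\rho^{-2}\operatorname{sgn}(c_{I'})\,(\mathcal E_{I'}-1)\,1\{|\gamma^\top\theta|\le\ell\epsilon\},\qquad\tau_\theta=\tau_\theta^0-\mathbb E_\Pi\tau_\theta^0 .
$$

For large $C_1$, we have $|\tau_\theta^0|\le C\rho^{-2}\ell\epsilon\le1/2$. Therefore

$$
d\Pi_\theta=\big(1+\operatorname{sgn}(c_I)\,\tau_\theta\big)\,d\Pi
$$

is a probability law. Given $\theta$, draw the $K$ sources independently from $\Pi_\theta$.

**Step 5: the sources cancel.** Let $r$ be the normalized score of a random source. Then

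$$
\mathbb E_{\Pi_\theta}r=(1-\rho\,\mathbb E_\Pi\tau_\theta^0)\,\mathbb E_\Pi r+\rho\,\mathbb E_\Pi[\tau_\theta^0r].
$$

In $\mathbb E_\Pi r$ and $\rho\,\mathbb E_\Pi[\tau_\theta^0r]$, use (13) to replace $r$ by $\widetilde r(y_{I'}\gamma)$ on $\mathcal G$. Then remove the restrictions $\gamma\in\mathcal G$ and $|\gamma^\top\theta|\le\ell\epsilon$.

The removal costs at most $e^{-c\ell^2}$ by Hölder's inequality. Indeed, the excluded events have probability at most $e^{-c\ell^2}$, and $\rho^{-1}\le e^{C\sqrt\ell}$. The variables $\mathcal E_i$ have bounded $L^4$ norm, and the $L^4$ norm of $\widetilde r(y_i\gamma)$ is at most $\sum_{n\ge1}(Ca\sqrt L)^n\le1$.

After these changes, the first quantity is $0$ by (14), and the second is $\widetilde r(\theta)$ by (15). Hence, uniformly in $\omega$,

$$
\mathbb E_{\Pi_\theta}r=r(\theta)+O(1/N).
$$

All these normalized scores are $O(a\ell)$ and vanish for $z\notin U$. Thus

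$$
G_{kk}\le C\lambda a^2\ell^2=o(\min\{\delta_{\rm ind},1/m\}).
$$

The sources are independent given $\theta$, so

$$
\mathbb E[\bar w^\top G\bar w]\le\frac{C\lambda a^2\ell^2}K+\frac C{N^2}=o\Big(\frac1{Km}\Big).
$$

By Markov's inequality, the random configuration lies in $\mathcal P$ with probability $1-o(1)$.

**Step 6: the source data do not reveal $\theta$.** Consider one source sample $(X_j,Z_j)_{j\le m}$ and its density with respect to $(\varphi\otimes p_0)^{\otimes m}$. The densities under $\Pi_\theta$ and $\Pi$ differ by

$$
\rho\Big[\sum_ic_i\prod_{j=1}^m\big(1+(y_i-1)\psi(Z_j)\big)\Big]\cdot\mathbb E_\Pi\Big[\tau_\theta\prod_{j=1}^mf(X_j,Z_j)\Big].
$$

Suppose at most $L$ of the $Z_j$ lie in $U$. There are two cases.

- If no $Z_j$ lies in $U_0$, the second factor is $\mathbb E_\Pi\tau_\theta=0$.
- If some $Z_j$ lies in $U_0$, the product in the first factor is a polynomial in $y_i$ of degree at most $L$ that vanishes at $0$. The first factor is then zero by (12).

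The two laws therefore agree on this event. Under $\Pi$, its complement has probability at most $(2m\lambda)^{L+1}\le N^{-2+o(1)}$. Summing over the $K\le N$ sources, the law of all source data is within $o(1)$ in total variation of a law that does not depend on $\theta$.

**Step 7: the target data do not reveal $\theta$.** All frequencies exceed $\ell$, so $f_\theta=1+u_\theta+O(e^{-c\ell^2})$. The $2\pi$-periodization of $\varphi$ is bounded above and below. By Parseval's identity,

$$
e^{-C\sqrt\ell}\,\frac{\lambda a^2|v|^2}D\le\int u_v^2\,\varphi\,p_0\le e^{C\sqrt\ell}\,\frac{\lambda a^2|v|^2}D .
$$

Distinct targets are therefore separated, in squared conditional Hellinger distance, by at least

$$
c\,e^{-C\sqrt\ell}\lambda a^2\epsilon^2/D\ge e^{-C'\sqrt\ell}\,\Psi .
$$

Also $n_0\lambda a^2/D\le n_0\Psi\le D$. For large $C_1$, the KL divergence of the target sample from $(\varphi\otimes p_0)^{\otimes n_0}$ is thus at most $e^{C\sqrt\ell}\epsilon^2D+o(1)=o(D)$.

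Since $D\to\infty$, Fano's inequality and Step 6 show that every decoder of $\theta$ errs with probability $1-o(1)$. Apply this to the decoder that selects the target nearest to $\widehat P$. By Step 5, with probability $1-o(1)$ the configuration lies in $\mathcal P$ and $\mathcal D(\widehat P)\ge\frac14e^{-C'\sqrt\ell}\Psi$.

Together with Step 1, this proves Theorem 4. ∎

### B.7 Proof of Corollary 1

Apply Theorem 2 with $\pi_k=n_k/N$, so that $N_{\rm eff}=N$. Convert the bound with Lemma 1, using $N^{-\beta'}\le N^{-2\Gamma}$, and substitute the result into (3). ∎
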